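# Equivalence of Pivoting Algorithms Beyond Network Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh showed that four algorithms make the same augmentations, up to ties, on $s$-$t$ flow problems with non-negative costs:

- Big-M Simplex with the most negative pivot rule,
- Primal-Dual (Out-of-Kilter),
- Lemke's algorithm,
- Dual Simplex with the most infeasible pivot rule.

We extend this theorem to linear programs started from a dual feasible basis with one artificial variable. The first three methods agree pivot for pivot on every totally unimodular program, for any artificial column. They also agree on every non-degenerate program with an integer matrix that stays totally dual integral as the artificial variable decreases. Dual Simplex joins them if the matrix is totally unimodular with the artificial column included. For two-sided constraints that each involve at least two variables, we prove converses to both unimodularity statements.

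With explicit lexicographic rules for ties, the first three methods agree on submodular flows and polymatroid intersection. On $s$-$t$ submodular flows with $n$ nodes and non-negative costs, Simplex augments along shortest paths and makes at most $n(n+1)$ consecutive degenerate pivots. It finds a cheapest common independent set of size $v$ in two matroids on $m$ elements in $O(m^2v)$ pivots. We also bound the expected number of pivots from this start under random costs.

## INTRODUCTION

The parametric simplex method chooses its entering variable by comparing ratios of cost to progress. Dantzig's most negative rule compares modified costs and forms no ratios, so in general the two make different choices. Zadeh [23] found that they coincide on minimum cost $s$-$t$ flow problems with non-negative costs and a Big-M start. He identified the resulting sequence with those of Out-of-Kilter, Dual Simplex and Lemke's algorithm. His proofs use trees, cuts and distances.

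This paper shows that the equivalence needs no network. It holds whenever all the variables that could reduce the artificial variable would reduce it at the same rate. These rates are quotients of determinants, and we obtain the following results.

1. Simplex, Primal-Dual and Lemke's algorithm coincide if the matrix is totally unimodular. They also coincide if the matrix is integer and the parametric system is totally dual integral and non-degenerate. Dual Simplex coincides with them if total unimodularity extends to the artificial column (Theorem 1).
2. For Edmonds–Giles systems, a lexicographic rule replaces the non-degeneracy assumption (Theorem 2).
3. With suitable lexicographic rules and non-negative costs, an augmentation takes only quadratically many pivots for $s$-$t$ submodular flows and for polymatroid intersection (Theorems 3 and 4). These programs can have exponentially many rows.
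4. Let the costs be independent with densities at most $\phi$ on $[0,1]$, in a digraph with $n$ nodes and $m$ arcs. With our start and rules for ties, Simplex makes $O(mn\phi)$ expected pivots on networks. It makes $O(mn^3\phi)$ on Edmonds–Giles systems if the densities are unimodal and the artificial column has entries $0,\pm1$ (Theorems 5 and 6).
5. Total unimodularity characterizes the matrices for which the equivalence holds for all data, when constraints are two-sided and each row has at least two non-zero entries (Theorem 7).

The agreement of the parametric, primal-dual and complementary pivot methods on general linear programs is classical; see Dantzig [10] and Lustig [17]. Our contribution concerns the most negative and most infeasible rules. We know of no earlier extension of Zadeh's theorem for these rules to the classes above. Within networks, Ahuja and Orlin [1] related primal and dual simplex methods for maximum flow. Disser and Skutella [11] and Cornelissen and Manthey [7] built instances on which Simplex imitates the shortest path method.

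Barahona and Cunningham [2] gave a network simplex method for submodular flows, and augmenting path methods are described in [14]. Specially chosen pivots give polynomial bounds on 0/1 polytopes [3], [4], [20]. For the most negative rule, Kitahara and Mizuno [15] bound the number of distinct basic solutions, which does not count degenerate pivots. We count those by a small integer perturbation, an idea that comes from strongly feasible trees (Cunningham [8], Orlin [19]).

For random costs, Brunsch et al. [5] proved that the shortest path method makes $O(mn\phi)$ expected augmentations. Cornelissen and Manthey [7] asked for an upper bound for network Simplex with the most negative rule. Theorem 6 gives one for the Big-M start.

All our bounds count pivots rather than arithmetic operations, and none applies to an arbitrary starting basis. The examples of [22] show that the number of augmentations can be exponential in the worst case.

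## Artificial Starts and Efficient Paths

We consider the programs

$$
P(z):\qquad \text{minimize } cx \quad\text{subject to}\quad Gx\le b+zq,\qquad x\in\mathbb R^d .
$$

The problem to be solved is $P(0)$, and $z$ is the artificial variable. The rows $g_i$ of $G$ include a lower bound on each variable and any upper bounds. These *bound rows* have $q_i=0$. The slack of row $i$ is $\sigma_i=b_i+zq_i-g_ix$.

Let $D$ be a set of $d$ rows with $G_D$ nonsingular. Put

$$
x_D(z)=G_D^{-1}(b_D+zq_D),\qquad y^D=-cG_D^{-1},
$$

and extend $y^D$ by zeros. We call $D$ *dual feasible* if $y^D\ge0$. Along the line $x_D(z)$, the slack $\sigma_i$ has derivative

$$
r_i=q_i-g_iG_D^{-1}q_D .
$$

A *start* is a dual feasible $D_0$ and a number $z_0>0$ such that $x_{D_0}(z_0)$ is feasible for $P(z_0)$. In the *standard start*, $D_0$ holds each variable at its lower bound if its cost is non-negative, and otherwise at its upper bound, which must then be finite. This is a start for large $z_0$ if $q\ge0$ and the violated rows have $q_i>0$. For a network with non-negative costs it is the zero flow.

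A *feasible basis* is a set $B$ of $d+1$ rows such that $[G\ \ q]_B$ is nonsingular and the point with $\sigma_B=0$ satisfies $\sigma\ge0$ and $0<z\le z_0$. Thus $B$ lists the slacks that are non-basic in the simplex tableau. Its *rate vector* $\rho$, supported on $B$, is defined by

$$
\rho G=0,\qquad \rho q=1 .
$$

**Definition:** An *efficient path* alternates the following steps, beginning with $D=D_0$ and $z=z_0$.

*Primal step.* If $x_D(0)$ is feasible for $P(0)$, move to it and stop, since it is optimal. Otherwise decrease $z$ as far as $x_D(z)$ stays feasible. Choose a row $e$ that is now tight and has $r_e>0$, and put $B=D+e$. This is a feasible basis, with $\rho_e=1/r_e>0$.

*Dual step.* If $\rho\ge0$, stop. Otherwise, with $y=y^D$, choose a row $\ell$ attaining

$$
\tau=\min\{y_i/|\rho_i|:\rho_i<0\}.
$$

*Release* this row, that is, replace $D$ by $B-\ell$. The new multipliers are $y+\tau\rho\ge0$.

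The name is taken from [23]. By complementary slackness, every point on the path is optimal for its value of $z$. A *pivot* is a release together with the next primal step. It is *degenerate* if $z$ does not change.

A method *follows the efficient path* if it performs these steps and, at each one, may choose exactly the rows allowed above. Two such methods have identical runs under any common rule for ties.

## Modified Costs

Let $B=D+e$, $y=y^D$ and $\lambda=yq$. Multiplying $\sigma=b+zq-Gx$ by $\rho$ and by $y$ gives

$$
z=\text{const}+\sum_{i\in B}\rho_i\sigma_i,\qquad
cx+\lambda z=\text{const}+\sum_{i\in D}y_i\sigma_i. \tag{1}
$$

If $\rho\ge0$, the first identity shows that $z$ cannot be reduced, so $P(0)$ is infeasible. The second shows that $\lambda$ is the marginal cost of reducing $z$. A dual step increases $\lambda$ by $\tau$.

Big-M Simplex minimizes $cx+Mz$ subject to $\sigma\ge0$ and $z\ge0$. It begins at the basis given by the first primal step and stops once $z$ reaches zero. We take $M$ sufficiently large, and in particular larger than $y^Dq$ for every dual feasible $D$. From now on, "Simplex" means this method with the most negative rule. From (1) we obtain the following.

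**Observation 1:** The Big-M modified cost of $\sigma_i$, for $i\in B$, is $y_i+(M-\lambda)\rho_i$.

## Complementary Pivots and the Primal-Dual Method

Lemke's algorithm [16] is applied to

$$
\sigma=b+zq-Gx,\qquad c+yG=0,\qquad \sigma,y\ge0,\qquad y_i\sigma_i=0,
$$

from the complementary basis given by $D_0$. As in [23], the artificial variable appears only in the primal constraints.

The Primal-Dual method [10] keeps a dual feasible $y$ and minimizes $z$ subject to $\sigma_i=0$ whenever $y_i>0$. We solve each such restricted problem by pivoting from the current basis.

**Observation 2** (classical)**:** Both methods follow the efficient path on every program.

**Proof:** In Lemke's algorithm, $y_e$ enters when $\sigma_e$ leaves. The equations $c+yG=0$ then move $y$ in the direction $\rho$ until some $y_\ell$ vanishes, which is the dual step. Next $\sigma_\ell$ enters. This moves only the primal variables, and it decreases $z$ because $\rho_\ell<0$. This is the primal step.

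In the Primal-Dual method, (1) shows that $\sigma_i$ may enter exactly when $y_i=0$ and $\rho_i<0$. If such rows exist, they are the choices in a dual step with $\tau=0$. Otherwise the restricted problem is solved, with dual solution $\rho$. The method replaces $y$ by $y+\tau\rho$, and exactly the rows attaining $\tau$ become eligible. ⊠

## An Example

Minimize $x_1+3x_2+4x_3$ subject to $x\ge0$ and

$$
x_1+x_2\ge3-z,\qquad x_2+x_3\ge4-2z,
$$

with slacks $\sigma_1,\sigma_2$. The efficient path makes three pivots and ends at $(0,4,0)$.

| $x$ | $z$ in terms of non-basic variables | Candidates and their multipliers | Enters |
|---|---|---|---|
| $(0,0,0)$ | $3-x_1-x_2+\sigma_1$ | $x_1:1,\quad x_2:3$ | $x_1$ |
| $(1,0,0)$ | $2-\frac12x_2-\frac12x_3+\frac12\sigma_2$ | $x_2:2,\quad x_3:4$ | $x_2$ |
| $(0,2,0)$ | $1+x_1-x_3-\sigma_1+\sigma_2$ | $x_3:2,\quad \sigma_1:1$ | $\sigma_1$ |

The negative rates vary from line to line, but within each line they are equal. By Observation 1, Simplex makes the same three choices. Dual Simplex differs, since it begins with the second constraint while the efficient path meets the first.

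## Comparison of the Four Methods

Dual Simplex is applied to $P(0)$ from $D_0$. At each iteration it selects a row with the most negative slack at $x_D(0)$.

A system is *totally dual integral* (TDI) if every integer objective with a finite optimum has an integer optimal dual solution. The right side need not be integer. The family $P(z)$ is *non-degenerate* if, at every feasible $(x,z)$ with $0<z\le z_0$, the tight rows of $[G\ \ q]$ are linearly independent.

**Lemma 1:** If the negative entries of $\rho$ are equal at a basis on the efficient path, then Simplex may release exactly the rows allowed by the dual step.

**Proof:** By Observation 1, rows with $\rho_i\ge0$ have non-negative modified cost. If there are no other rows, both methods stop. Otherwise let the negative entries equal $-\gamma$. Their rows have modified costs $y_i-(M-\lambda)\gamma$, which are smallest exactly where $y_i/\gamma$ is smallest. The minimum is $\gamma(\lambda+\tau-M)$. It is negative because $\lambda+\tau=y^{B-\ell}q<M$. ⊠

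**Theorem 1:** Let $b,q,c$ be real vectors, and take any start. Simplex, Primal-Dual and Lemke's algorithm all follow the efficient path under either of these conditions:

(a) $G$ is totally unimodular.

(b) $G$ is integer, the family is non-degenerate, and $Gx\le b+zq$ is TDI for $0<z<z_0$.

If $[G\ \ \gamma q]$ is totally unimodular for some $\gamma>0$, then Dual Simplex follows the efficient path as well.

**Proof:** The ratio test of Simplex is the primal step. For the first assertion it therefore suffices, by Observation 2, to verify the hypothesis of Lemma 1. The vector $\rho$ is the last row of the inverse of $[G\ \ q]_B$, so

$$
|\rho_i|=\frac{|\det G_{B-i}|}{|\det[G\ \ q]_B|}. \tag{2}
$$

We show that the numerator is 1 whenever $\rho_i<0$. Under (a) this is immediate.

Under (b), put $D=B-i$. By non-degeneracy, only the rows of $B$ are tight at the point of $B$. Increase $\sigma_i$ slightly while keeping $D$ tight. This gives a feasible $(x',z')$ with $0<z'<z_0$ at which exactly the rows of $D$ are tight.

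Let $a$ be any integer row vector. For a large integer $k$, the vector $aG_D^{-1}+k\mathbf 1$ is non-negative. Hence $x'$ maximizes the integer objective $a+k\mathbf 1G_D$ over the feasible set of $P(z')$. By complementary slackness, the only optimal dual solution is $aG_D^{-1}+k\mathbf 1$, and by TDI it is integer. Since $a$ was arbitrary, $G_D^{-1}$ is integer, and $|\det G_D|=1$.

For the last assertion, let $D$ lie on the efficient path. For $i\notin D$,

$$
|r_i|=\frac{|\det[G\ \ q]_{D+i}|}{|\det G_D|}\in\{0,1/\gamma\}.
$$

A row violated at $x_D(0)$ is satisfied at the current positive $z$, so it has $r_i=1/\gamma$. It therefore becomes tight when $z$ equals $\gamma$ times its violation. Thus the most violated rows are exactly those that block first as $z$ decreases. Once $e$ is chosen, Dual Simplex increases $y_e$ while preserving $c+yG=0$ on $D+e$, which is the dual step. ⊠

**Comment:** A network with one artificial arc has $[G\ \ q]$ totally unimodular, so we recover the setting of Theorems 3 and 4 of [23]. Part (a) says more even for networks, since it allows any supplies and any artificial column, such as a column of ones on the node constraints. Costs may be negative because the start is required to be dual feasible. The counterexample in [23] instead starts with zero flow on the negative arcs.

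## Submodular Flows

Combinatorial TDI systems are usually degenerate. We remove the degeneracy by Charnes's perturbation method [6], choosing a perturbation that preserves the structure.

Replace $b$ by a polynomial vector $b(\varepsilon)$ with $b(0)=b$, keeping the start feasible. Take $\varepsilon>0$ so small that all comparisons in primal steps are decided lexicographically by the coefficients. A row that blocks first for $b(\varepsilon)$ also blocks first for $b$, possibly in a tie. The vectors $y$ and $\rho$ do not depend on $b$.

The perturbed run, stopped as soon as $x_D(0)$ is feasible for the original data, is therefore a run on the original program with a particular rule for ties in the primal step. We call this the *lexicographic rule* of the perturbation. Ties in the dual step may still be broken in any way.

Let $(V,E)$ be a digraph with $n$ nodes and $m$ arcs, and let $\partial x(S)$ be the flow into $S$ minus the flow out. Sets $S,T$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all non-empty. Let $\mathcal F$ be a family of non-empty proper subsets that contains the union and intersection of any two crossing members. A function $f$ on $\mathcal F$ is *crossing submodular* if

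$$
f(S)+f(T)\ge f(S\cap T)+f(S\cup T)
$$

for all crossing pairs. We use two results of Edmonds and Giles [13]; see also [21].

- For such an $f$, the system $\partial x(S)\le f(S)$, $S\in\mathcal F$, is TDI with any bounds on $x$.
- The rows belonging to a family with no crossing pair form a totally unimodular matrix.

Let $f$ and $q$ both be crossing submodular, for example with $q\equiv1$. Consider

$$
\text{minimize } cx\quad\text{subject to}\quad \partial x(S)\le f(S)+zq(S)\quad(S\in\mathcal F),\qquad l\le x\le u. \tag{3}
$$

**Theorem 2:** Give (3) a standard start, and number the rows outside $D_0$ as $1,2,\dots$. Perturb the right side by adding $\varepsilon^{i+1}$ to row $i$ and a further $\varepsilon|S|(n-|S|)$ to the row of each $S\in\mathcal F$. With the resulting lexicographic rule, Simplex, Primal-Dual and Lemke's algorithm follow the efficient path and terminate.

**Proof:** The start stays feasible, because $D_0$ is unchanged and the other rows are relaxed.

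On a crossing pair, the usual uncrossing function $|S|(n-|S|)$ satisfies the submodular inequality with surplus $2|S\setminus T||T\setminus S|\ge2$. The remaining perturbation is $O(\varepsilon^2)$. So for all $z\ge0$ the perturbed right side is strictly submodular on crossing pairs, and the system is TDI.

Suppose that a minimal dependent set of rows of $[G\ \ q]$ is tight at some point, and let $\alpha$ be its dependency. Then $\alpha b(\varepsilon)=0$. Since $D_0$ is independent, $\alpha_i\ne0$ for some numbered row $i$, and $\alpha_i$ is the coefficient of $\varepsilon^{i+1}$ in $\alpha b(\varepsilon)$. Up to scaling there are finitely many such polynomials, so none vanishes for small $\varepsilon>0$.

The perturbed family is thus non-degenerate, and Theorem 1(b) applies. The perturbed $z$ decreases strictly at every pivot, so the run is finite. ⊠

## Degenerate Pivots and Shortest Paths

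For $s$-$t$ problems, a simpler perturbation also controls the number of pivots.

Partition $V$ into blocks $V_k$ of sizes $n_k$. Let $f_k\ge0$ be submodular on all subsets of $V_k$, with $f_k(\emptyset)=f_k(V_k)=0$. Each arc $a\in E$ has cost $c_a\ge0$ and bounds $0\le x_a\le u_a$, where $0<u_a<\infty$. Add a return arc $(t,s)$, $t\ne s$, with cost zero and flow $w\ge0$, and include it in $\partial x$. For a required value $v>0$, the remaining constraints are

$$
\partial x(S)\le f_k(S)\quad(\emptyset\ne S\subseteq V_k),\qquad w\ge v-z. \tag{4}
$$

We start from zero flow. Singleton blocks give the inequality formulation of the network problem used in [23]. One block gives the submodular flow problem.

Call $w\ge v-z$ the *value row*. It is the only row with $q_i\ne0$, so every feasible basis contains it, with rate 1. It is never released, and $z=v-w$ after the first primal step. The other rows of a feasible basis define a vertex of the polyhedron $X$ obtained by omitting the value row.

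Perturb $f_k(S)$ by $\varepsilon h_k(S)$, where

$$
h_k(S)=n_k+(n_k-1)+\dots+(n_k-|S|+1). \tag{5}
$$

Write $X_\varepsilon$ for the perturbed polyhedron, and put $H=\sum_k h_k(V_k)=\sum_k n_k(n_k+1)/2$.

**Lemma 2:** For small $\varepsilon>0$, the tight rows at each point of $X_\varepsilon$ are independent. At each feasible basis of the perturbed problem, $\rho$ has entries $0,\pm1$, and

$$
w=w^0+\varepsilon w^1,\qquad w^1\in\mathbb Z,\quad |w^1|\le H .
$$

The unperturbed value $w^0$ is an integer if $u$ and the $f_k$ are integer.

**Proof:** The function $h_k$ is strictly concave in $|S|$. Hence $f_k+\varepsilon h_k$ is strictly submodular on pairs that are not nested, and the tight sets of each block form a chain $S_1\subset S_2\subset\cdots$. With $S_0=\emptyset$, call the sets $K=S_j\setminus S_{j-1}$ *classes*. The tight set equations are equivalent, by invertible row operations, to

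$$
\partial x(K)=f_k(S_j)-f_k(S_{j-1})+\varepsilon\beta_K . \tag{6}
$$

Here the $\beta_K$ are positive integers with sum at most $H$.

Contract each class to a node, and contract all remaining nodes to a single *root*. Call an arc *free* if none of its bounds is tight. We claim that the free arcs, ignoring direction, connect every class to the root.

If not, some non-empty union $Z$ of classes has no free arc entering or leaving it. Then $\partial x(Z)$ is a signed sum of capacities. By (6) it is also a signed sum of values of the $f_k$ plus a positive multiple of $\varepsilon$. There are finitely many such equations, and all fail for small $\varepsilon>0$. This proves the claim.

Restricted to the free arcs, the class rows thus form the incidence matrix of a connected graph with the root row deleted. Together with the tight bound rows they are therefore independent. At a vertex, the number of free arcs equals the number of classes, so the free arcs form a spanning tree.

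If $w=0$, then $\rho$ is $1$ on the value row, $-1$ on the bound of the return arc, and zero elsewhere. Otherwise the return arc is in the tree. Delete it, and let $Z$ be the union of the classes separated from the root. As an identity of linear forms,

$$
w=\pm\sum_{K\subseteq Z}\partial x(K)+\sum_a\pm x_a, \tag{7}
$$

where $a$ ranges over the non-free arcs entering or leaving $Z$.

Substitute $\partial x(K)=\partial x(S_j)-\partial x(S_{j-1})$. Each tight set then has coefficient $0$ or $\pm1$, and so does each bound row. These coefficients are the entries of $\rho$ outside the value row. Substituting (6) in (7) gives the assertions about $w$. ⊠

The *augmentation network* of a feasible flow is the usual one [14]. It has the residual arcs of $E$, with costs $\pm c_a$. It also has an *exchange arc* $(i,j)$ of cost zero whenever every tight set containing $i$ contains $j$. Tightness here refers to the unperturbed problem. Every block is then tight, because $\partial x(V)=0$.

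**Theorem 3:** On (4), with the lexicographic rule of (5), Simplex, Primal-Dual and Lemke's algorithm follow the efficient path. Each non-degenerate pivot sends flow along a shortest $s$-$t$ path of the augmentation network. There are at most $2H\le n(n+1)$ consecutive degenerate pivots. If $u$, $v$ and the $f_k$ are integer, there are at most $(2H+1)v$ pivots in all.

**Proof:** The first assertion follows from Lemmas 1 and 2 and Observation 2.

By Lemma 2, each pivot strictly increases the perturbed $w$. A degenerate pivot leaves $w^0$ unchanged, so it increases the integer $w^1\in[-H,H]$. With integer data, the pivots begin at distinct pairs $(w^0,w^1)$ with $w^0\in\{0,\dots,v-1\}$. This proves both bounds.

Now let $D$ be the set of rows after a release. Let $\xi$ be the direction that keeps $D$ tight and increases $w$ at rate 1. Form the classes and the root from the chains in $D$. In the contracted graph, $\xi$ is a circulation on the arcs with no bound row in $D$. These circulations form a one-dimensional space. Hence $\xi$ is a unit flow around a simple cycle through the return arc, possibly a loop.

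Suppose the pivot is non-degenerate, and the cycle enters a contracted node at $i$ and leaves it at $j\ne i$. We show that $(i,j)$ is an exchange arc. Otherwise some tight set $S$ contains $i$ but not $j$. Extend the chain of the block of $i$ by $\emptyset$ and the whole block. Take consecutive members $S'\subset S''$ with $i\in S''\setminus S'$. By submodularity,

$$
T=S'\cup(S\cap S'')
$$

is tight. But $\partial\xi(T)=1$, which forces a step of length zero, a contradiction. So $\xi$ corresponds to an $s$-$t$ path in the augmentation network.

Finally, every $s$-$t$ path in that network gives a feasible direction that reduces $z$ at rate 1. By the second identity in (1), its cost is at least $y^Dq$. Equality holds for $\xi$. ⊠

The same counting applies to Edmonds's description of polymatroid intersection [12]. Let $f_1,f_2$ be integer, non-decreasing and submodular on the subsets of an $m$-element set $E$, and zero on $\emptyset$. For $c\ge0$ and a positive integer $v$, consider

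$$
\text{minimize } cx\quad\text{subject to}\quad x\ge0,\quad x(S)\le f_k(S)\ \ (S\ne\emptyset,\ k=1,2),\quad x(E)\ge v-z. \tag{8}
$$

**Theorem 4:** Let $h(S)=m+(m-1)+\dots+(m-|S|+1)$. Perturb $f_1(S)$ by $\varepsilon(h(S)+m|S|)$ and $f_2(S)$ by $\varepsilon h(S)$. From $x=0$, with the resulting lexicographic rule, Simplex, Primal-Dual and Lemke's algorithm follow the efficient path on (8). They make at most $4m^2+2m$ consecutive degenerate pivots and at most $(4m^2+2m+1)v$ pivots in all.

**Proof:** Put $w=x(E)$, and consider the perturbed polytope without the value row. The tight sets of each function form a chain, with classes defined as before.

Both perturbed functions are strictly increasing. So every element $a$ of a tight set $S$ has $x_a>0$, for otherwise $x(S-a)$ would exceed the perturbed value of $S-a$. Tight bound rows and tight set rows therefore have disjoint supports.

A dependency among the tight rows would thus give a non-zero vector spanned by each of the two chains. The set $Z$ on which this vector takes one of its non-zero values is a union of classes of each chain. Computed from the first chain, $x(Z)$ has an $\varepsilon$-coefficient of at least $(m+1)|Z|$. Computed from the second, it has one of at most $m|Z|$. This is impossible for small $\varepsilon>0$, so the tight rows are independent.

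A family is laminar if any two members are nested or disjoint. The incidence vectors of two laminar families form a totally unimodular matrix [12], [21], and unit rows may be appended. Apply this to the two chains, with $E$ added to the first. By (2), $\rho$ has entries $0,\pm1$, and Lemma 1 applies.

Apply it again with the classes in place of the chains. At a vertex, $x(E)$ is then a combination of class rows and tight bound rows with coefficients $0,\pm1$. Hence $w=w^0+\varepsilon w^1$, where $w^0$ and $w^1$ are integers and

$$
|w^1|\le 2h(E)+m^2=2m^2+m .
$$

The counting in Theorem 3 completes the proof. ⊠

**Comment:** For two matroid rank functions we may assume $v\le m$. Adding a constant to all costs makes them non-negative without changing the best set of size $v$. Thus the most negative rule solves this weighted matroid intersection problem in $O(m^3)$ pivots, degenerate ones included, whatever the costs.

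## Random Costs

In this section the constraints are fixed. The costs are independent random variables on $[0,1]$ with densities at most $\phi$, as in [5], and the start is standard. Because Simplex follows the efficient path, its pivots correspond to crossings between normal cones. The next proof uses the disjointness of those cones in the manner of Dadush and Hähnle [9].

**Theorem 5:** Assume condition (b) of Theorem 1, with $q$ integer, and let the densities be unimodal. Suppose that for every feasible basis $B$:

- each column of $[G\ \ q]_B$ has $\ell_1$-norm at most $\kappa$;
- $\|G_D^{-1}q_D\|_1\le L$ whenever $D=B-\ell$ and $\rho_\ell<0$.

Then Simplex makes at most $2\kappa(2dL\phi+1)$ pivots in expectation. In particular, the run of Theorem 2 has $O(mn^3\phi)$ expected pivots for unimodal densities if $q$ takes the values $0,\pm1$.

**Proof:** Since $z$ decreases strictly, each pair $(B,\ell)$ occurs at most once. It can occur only if $c$ lies in the cone $C_D$ generated by the vectors $-g_i$, $i\in D=B-\ell$. It suffices to bound the finite sum of $\Pr(c\in C_{B-\ell})$ over feasible $B$ and rows with $\rho_\ell<0$.

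Each density has total variation at most $2\phi$. By convolution, we may replace it by a smooth density $p_j$ supported on $[-\eta,1+\eta]$ with $\int|p_j'|\le2\phi$, and let $\eta\to0$ at the end. Choose a smooth, compactly supported $\psi\ge0$ that equals 1 for $|\lambda|\le L(1+\eta)$ and satisfies $\int|\psi'|=2$ and $\int\psi\le 2L(1+\eta)+\eta$. Put

$$
F(c,\lambda)=\psi(\lambda)\prod_jp_j(c_j),\qquad \hat g_i=(-g_i,q_i).
$$

Let $K_B$ be the cone generated by the $\hat g_i$, $i\in B$. For $(c,\lambda)$ in its interior, the point of $B$ is the unique minimizer of $cx+\lambda z$ subject to $\sigma\ge0$. By non-degeneracy, distinct feasible bases have distinct points. So the cones $K_B$ have disjoint interiors.

On the support of the cost distribution, $|y^Dq|=|cG_D^{-1}q_D|\le L(1+\eta)$, so $\psi(y^Dq)=1$. Therefore

$$
\begin{aligned}
\Pr(c\in C_D)&=|\det G_D|\int_{\mathbb R_+^D}F\Big(\sum_{i\in D}y_i\hat g_i\Big)\,dy\\
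&\le|\det G_D|\int_{\mathbb R_+^B}\Big|\hat g_\ell\cdot\nabla F\Big(\sum_{i\in B}y_i\hat g_i\Big)\Big|\,dy
=|\rho_\ell|\int_{K_B}|\hat g_\ell\cdot\nabla F| .
\end{aligned}
$$

The inequality comes from integrating in $y_\ell$ from 0 to infinity, and the last equality comes from (2).

In (2), the numerator is 1 and the denominator is a positive integer, so $|\rho_\ell|\le1$. Also $\sum_{\ell\in B}|\hat g_\ell\cdot\nabla F|\le\kappa\|\nabla F\|_1$. Summing over all pairs gives at most

$$
\kappa\int_{\mathbb R^{d+1}}\|\nabla F\|_1\le\kappa\Big(2d\phi\int\psi+2\Big),
$$

and the first bound follows as $\eta\to0$.

In (3), the set rows of $[G\ \ q]$ have rank at most $n$, and a basis has at most one bound row per arc. So we may take $\kappa=n+1$. By strict submodularity, tight sets of the perturbed system do not cross. Hence $G_D$ is totally unimodular, and its inverse has entries $0,\pm1$. Since $D$ has at most $n-1$ set rows, $G_D^{-1}q_D$ has at most $n-1$ non-zero entries, each of absolute value at most $n-1$. So we may take $L=n^2$. ⊠

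For networks we can drop unimodality and obtain a sharper bound. The argument varies one cost at a time, as in the isolation lemma [18] and in [5].

**Theorem 6:** On (4) with singleton blocks and the lexicographic rule of (5), Simplex makes at most $2m(n-1)\phi+1$ pivots in expectation, degenerate ones included. This holds for arbitrary densities bounded by $\phi$. It remains true if some arcs leaving $s$ or entering $t$ have fixed cost zero.

**Proof:** We work in $X_\varepsilon$. The first pivot releases the bound on the return arc, and afterwards $w>0$.

Initially $t$ is in the root. While it is there, each cycle $\xi$ from the proof of Theorem 3 leaves the root at $t$, so $\partial\xi(\{t\})\le0$. Hence $t$ stays in the root. After the first pivot, the set $Z$ in (7) therefore contains $s$, and the sign of the first sum is positive. Node rows thus have rate 0 or 1. Every later pivot releases a bound on an arc of $E$, with rate $-1$.

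The cycles are simple, so they never decrease the flow on an arc leaving $s$ or entering $t$. Each such arc has a bound released at most once.

Let $m'$ be the number of arcs with random costs. For $\lambda\ge0$, let $Y(c,\lambda)$ be the optimal dual solution for minimizing $cx-\lambda w$ over the polytope $X_\varepsilon$. It is unique by Lemma 2. During a dual step, the moving multipliers, with the value row omitted, equal $Y(c,\lambda)$ for the current $\lambda$. We have $0\le\lambda\le n-1$ throughout, because after each step $\lambda$ is the cost of a cycle with at most $n-1$ arcs of $E$.

Fix $\lambda$, a bound row $\ell$ of a random arc $a$, and all costs except $c_a$. Suppose $Y_\ell>0$. If $\ell$ is a lower bound, raising $c_a$ raises $Y_\ell$ by the same amount. If it is an upper bound, lowering $c_a$ does so. The values of $c_a$ with $0<Y_\ell\le\delta$ therefore lie in an interval of length $\delta$, and

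$$
\Pr(0<Y_\ell(c,\lambda)\le\delta)\le\phi\delta .
$$

Let $N_\delta$ count the releases of bounds of random arcs with $\tau\ge\delta$. Each gives an interval of $\lambda$ of length $\delta$ on which $0<Y_\ell\le\delta$, and these intervals are disjoint. Integrating over $\lambda$ and summing over the $2m'$ bound rows gives

$$
\delta\,\mathbb E N_\delta\le 2m'(n-1)\phi\delta .
$$

For a bound row $\ell\in D$ of arc $a$, the multiplier $y_\ell^D$ is linear in $c$, with coefficient $\pm1$ on $c_a$. So with probability one, no bound of a random arc is released with $\tau=0$. Letting $\delta\to0$, the expected number of pivots is at most

$$
1+(m-m')+2m'(n-1)\phi\le 1+2m(n-1)\phi,
$$

since $\phi\ge1$. ⊠

**Remark:** The zero cost arcs allow several sources and sinks to be joined to $s$ and $t$. For $n\le m\le n^2$ and $n\le\phi\le2^n$, Brunsch et al. [5] give networks with $O(n)$ nodes and $O(m)$ arcs that require $\Omega(mn\phi)$ shortest path augmentations. By Theorem 3, the order of the bound in Theorem 6 is best possible in that range.

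## Matrices That Are Not Totally Unimodular

We now show that the matrix conditions in Theorem 1 cannot be weakened if the other data are arbitrary. Consider the constraints

$$
b^-\le Ax-zp\le b^+,\qquad l\le x\le u. \tag{9}
$$

Every row of $[G\ \ q]$ then occurs together with its opposite. We assume that each row of the real matrix $A$ has at least two non-zero entries.

**Theorem 7:** (a) Simplex follows the efficient path on (9) for all $b^\pm,l,u,p,c$ and all starts if and only if $A$ is totally unimodular.

(b) Let $A$ be totally unimodular and $p\ne0$. Dual Simplex follows the efficient path for all $b^\pm,l,u,c$ and all starts if and only if $[A\ \ \gamma p]$ is totally unimodular for some $\gamma>0$.

When either condition fails, there is a disagreement that involves no tie.

**Proof:** Sufficiency follows from Theorem 1.

(a) Let $A[I,J]$ be a smallest square submatrix with determinant $\Delta\notin\{0,\pm1\}$. Choose $j\in J$, and choose $i\in I$ whose cofactor in column $j$ is non-zero, hence $\pm1$. Let $B$ consist of the rows $I$, the lower bounds outside $J$, and the lower bound of $x_j$, which we call $k$. The dependency $\alpha$ among the rows of $G_B$ is given by its maximal minors, so $|\alpha_i|=1$ and $|\alpha_k|=|\Delta|$.

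There is a third row $e$ with $\alpha_e\ne0$. If $|I|=1$, it is the bound on a second variable occurring in row $i$. If $|I|\ge2$, the entries and cofactors are $0,\pm1$ while $|\Delta|\ge2$, so column $j$ has a second non-zero cofactor.

Replace rows by their opposites so that $\alpha_i$ and $\alpha_k$ are the only negative entries of $\alpha$. Choose $p$, supported on row $i$, so that $\alpha q=1$. Then $\rho=\alpha$. Choose the right sides so that $(x,z)=(0,1)$ is feasible with exactly the rows of $B$ tight.

Start at $D_0=B-e$ with $z_0$ slightly above 1. The first primal step reaches $B$. By the choice of $c$, we may prescribe any positive multipliers on $D_0$. Of the rows $i$ and $k$, give the one with smaller $|\rho|$ the strictly smaller ratio $y/|\rho|$. The efficient path releases that row. By Observation 1, Simplex releases the other for all sufficiently large $M$.

(b) We first find $D$ and rows $i,k$ with $|r_i|>|r_k|>0$. If $p$ has non-zero entries of different absolute values, let $D$ be the lower bounds.

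Otherwise scale $p$ to have entries $0,\pm1$. Take a smallest square submatrix of $[A\ \ p]$ whose determinant $\Delta$ satisfies $|\Delta|\ge2$. It has rows $I$, columns $J$ of $A$, and the column $p$. Expanding along $p$ gives $i\in I$ with $\det A[I-i,J]=\pm1$. Let $D$ consist of $I-i$ and the lower bounds outside $J$. Then $|r_i|=|\Delta|$. By Cramer's rule and minimality, $G_D^{-1}q_D$ has entries $0,\pm1$. It is not zero, for otherwise $|r_i|=|p_i|\le1$. So some bound row $k$ has $|r_k|=1$.

Passing to opposite rows, assume $r_i>r_k>0$. Choose $0<\eta<1$ with $r_k(1+\eta)<r_i$. Choose the right sides so that along $x_D(z)$,

$$
\sigma_i=r_i(z-1),\qquad \sigma_k=r_k(z-1-\eta),
$$

and all other rows outside $D$ have positive slack for $0\le z\le2$. Take $c=-\mathbf 1G_D$ and start at $D$ with $z_0=2$. Row $k$ alone blocks first, while row $i$ alone is most violated at $z=0$. ⊠
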